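\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ni}{\mathbb{N}_\infty}
\newcommand{\K}{\mathsf{[K]}}
\newcommand{\B}{\mathsf{[B]}}
\newcommand{\DK}{\langle\mathsf{K}\rangle}
\newcommand{\TBM}{[\mathsf{tB}^\mathtt{MS}]}
\newcommand{\TBMF}{[\mathsf{tB}^\mathtt{MS}_\mathtt{FS}]}
\newcommand{\KM}{[\mathsf{K}^\mathtt{MS}]}
\newcommand{\KMF}{[\mathsf{K}^\mathtt{MS}_\mathtt{FS}]}
\newcommand{\KWH}{[\mathsf{K}_\mathtt{wh}]}
\newcommand{\ES}{\textsc{ExpSpace}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Knowledge-wh on Convergent Frames:\\ Decidable Monodic Fragments of Constant-Domain $S4.2$}
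\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang axiomatized four accounts of knowledge-wh over constant-domain $S4.2$-models, and observed that false belief sensitivity separates weakly from strongly convergent models. We study the decision problem over both classes for \emph{monodic} formulas, in which the knowledge operator applies only to formulas with at most one free variable. For a single agent, we show that the monodic two-variable fragment with counting, identity and non-rigid constants is decidable, and that its one-variable part is \ES-complete. The lower bound holds for the one-variable logic of each of the four accounts. Monodic fragments without identity or counting are decidable whenever their classical realizability problem is. In particular, the product logic $\mathbf{S4.2}\times\mathbf{S5}$ is \ES-complete. The main step replaces weak convergence, a condition on several worlds at once, by a condition that can be checked along a tree.
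\end{abstract}

\section{Introduction}

To know where to buy a ticket, or who can repair a bicycle, is to be suitably related to the answers to a question. Wang \cite{Wang} proposed to study such \emph{knowledge-wh} by means of operators that bundle a quantifier with an epistemic modality. It is disputed which bundle is right. One may require knowledge of some answer, or only a true belief. One may also require \emph{false belief sensitivity} (FS): the agent must believe no wrong answer. Yang \cite{Yang} formalized the four resulting accounts as
\begin{center}
\begin{tabular}{lcl}
$\TBM^x\phi$ & $:=$ & $\exists x(\B\phi\wedge\phi)$\\
$\TBMF^x\phi$ & $:=$ & $\exists x(\B\phi\wedge\phi)\wedge\forall x(\B\phi\to\phi)$\\
$\KM^x\phi$ & $:=$ & $\exists x\K\phi$\\
$\KMF^x\phi$ & $:=$ & $\exists x\K\phi\wedge\forall x(\B\phi\to\phi)$
\end{tabular}
\end{center}
and axiomatized them over constant-domain $S4.2$-models. Following Lenzen \cite{Lenzen} and Stalnaker \cite{Stalnaker}, belief $\B\phi$ is defined as $\neg\K\neg\K\phi$. There are two classes of such models. The \emph{weakly} convergent ones are based on all the frames of propositional $\mathbf{S4.2}$, while Yang's completeness theorems concern the \emph{strongly} convergent ones. Yang observed that the operators with FS tell the two classes apart.

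Can the consequences of these accounts be computed? For the unrestricted languages they cannot. Prefixing $\B$ embeds Wang's undecidable $S5$ logic of $\KM$ in each of the four systems \cite{Wang,Yang}. But an attribution of knowledge-wh usually concerns a question with a single gap. Its formalization is then \emph{monodic}: $\K$ applies only to formulas with at most one free variable. This also covers the mention-all readings listed in \cite{Yang}, and $\exists x\K(x\approx c)$, ``the agent knows who $c$ is''.

Much is known about monodic fragments over other frames. Without identity, Wolter and Zakharyaschev \cite{WZ} proved a general decidability criterion for standard logics such as $\mathbf{K}$, $\mathbf{S4}$ and $\mathbf{S5}$; see also \cite{GKWZ}. Hertling and Krommes \cite{HKr} proved that the one-variable logic $\mathbf{S4}\times\mathbf{S5}$ is \ES-complete. With identity, non-rigid constants and counting, Artale et al.\ \cite{AHKMW} obtained decidable fragments over $\mathbf{K}_n$ and $\mathbf{S5}_n$. Over linear orders, by contrast, counting makes even the one-variable fragment undecidable \cite{HKu}. We know of no earlier decidability result for weakly convergent constant-domain $S4.2$-models, even for the one-variable fragment without identity.

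Two examples show where the difficulty lies.

\begin{example}\label{ex1}
Carol believes of each natural number that her program is correct on that input. Yet she knows that it fails on some input:
\[\forall x\B Cx\wedge\K\exists x\neg Cx.\]
This holds on the frame $(\omega,\le)$ if $C$ is true of $n$ at world $k$ exactly when $n<k$. It has no strongly convergent model.
\end{example}

\begin{example}\label{ex2}
Suppose that Carol also considers two possibilities, and that each input is known to be correct in at least one of them:
\[\DK q_1\wedge\DK q_2\wedge\forall x\big(\K(q_1\to\K Cx)\vee\K(q_2\to\K Cx)\big).\]
Now there is no weakly convergent model either, because a common successor of the two possibilities would contain no failing input. Still, each possibility may leave infinitely many inputs open, say the even ones and the odd ones.
\end{example}

So to tell whether two worlds can have a common successor, it is not enough to count the individuals of each kind at each world. It matters which individuals they are. Obstructions of this sort make quantified $\mathbf{S4.2}$ with the Barcan formula Kripke incomplete \cite{SS,Cresswell}. They also block the usual reduction to tree-shaped models.

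We show that, for monodic formulas, all such obstructions are controlled by finitely many \emph{reserves}. A reserve is an infinite stock of individuals about which sufficiently little is known at every world constructed so far. The resulting decidability theorem is stated in Section \ref{sec:main} and applied to the four accounts in Section \ref{sec:comp}. Full proofs are in the appendix.

\section{First-order $S4.2$-models}

We fix a signature of predicates and individual constants.

\begin{definition}
A \emph{model} is a tuple $\M=(W,D,R,\rho)$, where $W$ and $D$ are nonempty, $R$ is a reflexive and transitive relation on $W$, and $\rho$ assigns to each world a classical structure with universe $D$. It is
\begin{itemize}
\item \emph{weakly convergent} if any two successors of a world have a common successor;
\item \emph{strongly convergent} if, for every world, all its successors have one common successor.
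\end{itemize}
\end{definition}

The domain is constant, but the value of a constant may vary between worlds. Truth at $w$ depends only on the submodel \emph{generated} by $w$, which consists of the successors of $w$. In a generated weakly convergent model, any finitely many worlds have a common successor. In a generated strongly convergent model, some world is a successor of all worlds.

\section{Languages and semantics}

\begin{definition}
Terms $\tau$ are variables or constants. Formulas are given by
\[\phi::=P(\tau_1,\dots,\tau_n)\mid\tau\approx\tau'\mid\neg\phi\mid\phi\wedge\phi\mid\exists^{\ge k}x\,\phi\mid\K\phi\qquad(n\ge0,\ k\ge1).\]
We write $\exists$ for $\exists^{\ge1}$, $\DK$ for $\neg\K\neg$, and $\B$ for $\DK\K$. The bundled operators are the abbreviations displayed in the introduction.
\end{definition}

Atoms are evaluated in the structure at the current world, with $\approx$ as identity. The formula $\exists^{\ge k}x\,\phi$ says that at least $k$ elements of $D$ satisfy $\phi$, and $\K\phi$ says that $\phi$ holds at every successor. A formula is \emph{weakly} or \emph{strongly satisfiable} if it is satisfied in a model of the corresponding kind. In a generated weakly convergent model, $\B\phi$ holds at a world iff $\K\phi$ holds somewhere. Its truth value therefore does not depend on the world.

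\begin{definition}
A formula is \emph{monodic} if each subformula $\K\psi$ has at most one free variable. It is \emph{plain} if it contains neither $\approx$ nor $\exists^{\ge k}$ with $k>1$. We consider three languages.
\begin{itemize}
\item $\mathcal{C}^2_{\mathrm{mon}}$ consists of the monodic formulas with variables among $x,y$ and predicates of arity at most two.
\item $\mathcal{C}^1$ consists of the formulas with the single variable $x$ and predicates of arity at most one.
\item For $\KWH\in\{\TBM,\TBMF,\KM,\KMF\}$, the language $\LL^1(\KWH)$ is generated from atoms $p$ and $Px$ by $\neg$, $\wedge$, $\K$ and $\KWH^x$.
\end{itemize}
\end{definition}

Thus $\LL^1(\KWH)\subseteq\mathcal{C}^1\subseteq\mathcal{C}^2_{\mathrm{mon}}$. In upper bounds, numbers $k$ are written in binary and repeated subformulas are counted once. Unfolding the bundled operators then increases size only linearly.

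For monodic $\phi$, let $\mathrm{sub}_1(\phi)$ be the set of its subformulas with at most one free variable. We regard each of them as a property of individuals. The \emph{surrogate} $\psi^\circ$ of a subformula $\psi$ is the classical formula obtained by replacing each outermost $\K\chi$ with a fresh predicate $P_{\K\chi}$, applied to the free variable of $\chi$ if there is one. The following is the realizability condition of \cite{WZ}.

\begin{definition}
A set $\mathcal{F}$ of plain monodic sentences is \emph{locally decidable} if the following problem is decidable. Given $\phi\in\mathcal{F}$ and a family $\mathcal{A}$ of subsets of $\mathrm{sub}_1(\phi)$, is there a classical structure such that the sets $\{\psi\in\mathrm{sub}_1(\phi)\mid\psi^\circ\text{ holds of }a\}$, for $a$ in its universe, are exactly the members of $\mathcal{A}$?
\end{definition}

This holds, for instance, when all surrogates are guarded formulas \cite{ABN}.

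\section{Deciding the logics}\label{sec:main}

\begin{theorem}\label{main}
Over constant domains, the following hold both for weak and for strong satisfiability.
\begin{itemize}
\item[(i)] Satisfiability is decidable for $\mathcal{C}^2_{\mathrm{mon}}$.
\item[(ii)] Satisfiability is \ES-complete for $\mathcal{C}^1$.
\item[(iii)] Satisfiability is decidable for every locally decidable set of plain monodic sentences.
\end{itemize}
\end{theorem}

\begin{proof}[Outline of the proof]
The \emph{type} of an individual at a world records which subformulas hold of it there, and which are believed of it. The type is \emph{settled} if everything it records as believed is already known. Each individual eventually becomes settled. But, as in Example \ref{ex1}, there may be no world at which all are settled.

We take a limit along worlds further and further up in a model. Tracing the unsettled individuals of this limit back to each world yields finitely many distinguished types there. Each has infinitely many instances, and they vary monotonically with the world. These are the reserves, and the conditions on them involve only one world and one successor at a time.

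Conversely, such data suffice to build a model step by step. To give finitely many worlds a common successor, we draw its unsettled individuals from the reserves and settle all other individuals. Strong convergence is the case with no reserves.

An exchange argument then shows that the data can be arranged in a finite tree of bounded size. Its existence is a classical satisfiability problem. For $\mathcal{C}^1$ we also bound the numbers that occur in it.
\end{proof}

Types and surrogates come from the quasimodel method \cite{WZ,GKWZ}, and types with multiplicities are used in \cite{AHKMW}. The repair of finite networks follows \cite{Yang}, and the selection of maximal witnesses goes back to Fine \cite{Fine}. Corsi and Ghilardi \cite{CG} constructed directed models with increasing domains. There a new world may contain new individuals, so no reserves are needed.

\begin{remark}
Theorem \ref{main}(ii) has a propositional reading. Translate propositional variables as atoms $Px$, the first box of a bimodal language as $\K$, and the second diamond as $\exists x$. Weak satisfiability then becomes satisfiability for the product logic $\mathbf{S4.2}\times\mathbf{S5}$ \cite{GKWZ}. Translating the second diamond as $(\neg\psi\wedge\exists x\psi)\vee\exists^{\ge2}x\,\psi$ gives instead the logic of products of $\mathbf{S4.2}$-frames with frames $(D,\ne)$. Both logics are thus in \ES. Both are \ES-hard by Theorem \ref{four} below, since a nullary atom can be replaced by a sentence $\exists xPx$.
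\end{remark}

\section{Comparisons}\label{sec:comp}

\subsection{Differences}

In \cite{Yang}, the operators with FS are the ones that distinguish the two notions of convergence. The next proposition shows that FS accounts for the whole difference. Passing from weak to strong convergence amounts to assuming that the agent believes herself to satisfy it.

\begin{proposition}\label{diff}
A monodic sentence $\phi$ is strongly satisfiable iff
\[\phi\wedge\bigwedge_{\K\psi\in\mathrm{sub}_1(\phi)}\B\,\forall x_\psi(\B\psi\to\psi)\]
is weakly satisfiable. Here $x_\psi$ is the free variable of $\psi$, or any variable if $\psi$ is closed.
\end{proposition}

\subsection{Commonalities}

The four accounts differ over introspection and monotonicity \cite{Yang}. Their one-variable logics nevertheless have the same complexity.

\begin{theorem}\label{four}
For each $\KWH\in\{\TBM,\TBMF,\KM,\KMF\}$, both weak and strong satisfiability are \ES-complete for $\LL^1(\KWH)$.
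\end{theorem}

Yang's four systems are sound and complete for strongly convergent constant-domain models. Hence derivability of $\LL^1(\KWH)$-formulas in each of them is \ES-complete.

We can also pass to several agents. Kontchakov, Shkatov and Wolter \cite[Theorem 3.1]{KSW} consider two nonempty classes of frames closed under disjoint unions. They show that if the plain, constant-free one-variable logics of both classes are decidable over constant domains, then so is the logic of the frames that combine a frame from each class on one set of worlds. Both of our classes are closed under disjoint unions. Repeated application to Theorem \ref{main}(ii) gives the following.

\begin{corollary}
For any finite number of agents, satisfiability of plain, constant-free one-variable formulas with predicates of arity at most one is decidable over constant-domain models in which each agent's relation is a weakly convergent preorder. The same holds for strongly convergent preorders.
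\end{corollary}

\section{Conclusion}

For monodic formulas, convergence over a constant domain can be reduced to keeping finitely many reserves. This gives decision procedures for single-gap knowledge-wh under all four accounts and both notions of convergence. For a single agent, they also handle names, identity and counting.

We have not determined the exact complexity of $\mathcal{C}^2_{\mathrm{mon}}$, and our result for several agents does not cover identity. We also leave open whether reserves can be nested so as to decide $\mathbf{S4.2}\times\mathbf{K}$, where individuals are linked by a rigid relation.

\appendix
\section{Appendix}

We first characterize satisfiability by certificates and show that these can be made finite. We then prove the upper bounds, Proposition \ref{diff} and the lower bound.

Free variables can be closed existentially, so fix a monodic sentence $\phi$ and put $\Sigma=\mathrm{sub}_1(\phi)$. In the proof of Theorem \ref{main}(ii) only, we also put into $\Sigma$ the atoms $Px$ and $x\approx c$, for all unary predicates $P$ and constants $c$ of $\phi$. Let $\Sigma_K$ be the set of members of $\Sigma$ of the form $\K\psi$. ``Countable'' includes finite.

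\subsection{Types and states}

\begin{definition}
A \emph{type} is a pair $t=(F,E)$ with $F\subseteq\Sigma$ and $F\cap\Sigma_K\subseteq E\subseteq\Sigma_K$, such that $\K\psi\in F$ implies $\psi\in F$. We write $\psi\in t$ for $\psi\in F$, and put $K(t)=F\cap\Sigma_K$ and $E(t)=E$. The type is \emph{settled} if $K(t)=E(t)$. Types are preordered by
\[s\preceq t\iff K(s)\subseteq K(t)\text{ and }E(s)=E(t).\]
\end{definition}

A settled type lies above every type with the same second component.

A \emph{labelling} of a nonempty set $D$ is a map $\ell$ from $D$ to types. We compare labellings pointwise. The \emph{census} of $\ell$ is the function $\mu(t)=|\ell^{-1}(t)|$, with values in $\Ni=\mathbb{N}\cup\{\infty\}$. A type $t$ \emph{occurs} in $\mu$ if $\mu(t)>0$.

A classical structure on $D$ \emph{realizes} $\ell$ if, for all $\psi\in\Sigma$ and $a\in D$, the formula $\psi^\circ$ holds of $a$ iff $\psi\in\ell(a)$. A census is \emph{realizable} if it is the census of a realized labelling. By the L\"owenheim--Skolem theorem, every labelling of a countable set with a realizable census is realized by some structure.

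\begin{lemma}[Truth lemma]\label{truth}
Let $(W,R)$ be a preorder. For each $w\in W$, let $\rho(w)$ realize a labelling $\ell_w$ of $D$. Suppose that
\begin{itemize}
\item[(a)] $wRv$ implies $\ell_w\preceq\ell_v$;
\item[(b)] if $\K\psi\in\Sigma$ and $\K\psi\notin\ell_w(a)$, then $\psi\notin\ell_v(a)$ for some $v$ with $wRv$.
\end{itemize}
Then, in $(W,D,R,\rho)$, each $\psi\in\Sigma$ holds of $a$ at $w$ iff $\psi\in\ell_w(a)$.
\end{lemma}

\begin{proof}
We show by induction that each subformula of a member of $\Sigma$ has the same value at $w$ as its surrogate has in $\rho(w)$. Only the case $\K\psi$ needs an argument. By (a), (b) and the definition of types, $\K\psi\in\ell_w(a)$ iff $\psi\in\ell_v(a)$ for all successors $v$ of $w$. Now apply the induction hypothesis to $\psi$.
\end{proof}

A \emph{plan} from $\mu$ to $\mu'$ is a matrix $f$ over $\Ni$, indexed by pairs of types, with row sums $\mu$ and column sums $\mu'$, such that $f(s,t)=0$ unless $s\preceq t$. Labellings $\ell\preceq\ell'$ give a plan by counting the individuals with each pair of labels. Conversely, let $\ell$ label a countable set and have census $\mu$. Every plan from $\mu$ then comes from some $\ell'\succeq\ell$: split each set $\ell^{-1}(s)$ as row $s$ prescribes. In particular, the existence of a plan is a transitive relation.

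\begin{definition}
Let $G$ be a set of types. A \emph{$G$-state} is a pair $Q=(\mu,\gamma)$, where $\mu$ is a realizable census and $\gamma$ assigns to each $g\in G$ a type with
\[\gamma(g)\preceq g\qquad\text{and}\qquad\mu(\gamma(g))=\infty.\]
We put $(\mu,\gamma)\preceq(\mu',\gamma')$ if there is a plan from $\mu$ to $\mu'$ and $\gamma(g)\preceq\gamma'(g)$ for all $g\in G$. We write $Q\sim Q'$ if $Q\preceq Q'\preceq Q$.

A \emph{demand} of $Q$ is a pair $(t,\K\psi)$ such that $t$ occurs in $\mu$ and $\K\psi\in\Sigma_K\setminus K(t)$. A state $Q'$ \emph{answers} it \emph{for} $Q$ if $Q\preceq Q'$ by a plan $f$ with $f(t,t')>0$ for some $t'$ such that $\psi\notin t'$. A set of states is \emph{saturated} if every demand of every member is answered by a member.
\end{definition}

Give $\Ni$ the compact metrizable topology in which the natural numbers are isolated and converge to $\infty$. Finite sets are discrete, and states carry the product topology.

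\begin{lemma}\label{compact}
The space of $G$-states is compact. The relation $\preceq$ is closed, and for each $d$ so is the relation ``$Q'$ answers $d$ for $Q$''. The topological closure of a saturated set is saturated.
\end{lemma}

\begin{proof}
Let realizable censuses converge to $\mu$. Using a unary predicate for each label, we can express realization by a first-order sentence. Add sentences saying that there are exactly $\mu(t)$ individuals labelled $t$ when $\mu(t)$ is finite, and at least $n$ of them, for every $n$, otherwise. This theory is finitely satisfiable, so $\mu$ is realizable. The conditions on $\gamma$ are closed as well. Hence the states form a closed subset of a compact space.

Addition on $\Ni$ is continuous, and being positive is a clopen condition. So the triples $(Q,f,Q')$ that witness either relation form a compact set, and its projection is closed.

Finally, let members $Q_n$ of a saturated set converge to $Q$. A demand of $Q$ is a demand of almost all $Q_n$. A subsequence of their answers converges, and its limit is an answer for $Q$.
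\end{proof}

\subsection{Certificates}

\begin{definition}
A \emph{horizon} is a $G$-state of the form $(h,\mathrm{id}_G)$ such that
\begin{itemize}
\item[(H1)] every type occurring in $h$ is settled or lies above a member of $G$;
\item[(H2)] for every $g\in G$ there is a settled $t\succeq g$ with $h(t)=\infty$.
\end{itemize}
A \emph{certificate} for $\phi$ consists of a set $G$ and a saturated set $\St$ of $G$-states with members $Q_0\preceq Q_\infty$, where $\phi$ belongs to a type occurring in $Q_0$ and $Q_\infty$ is a horizon.
\end{definition}

\begin{theorem}\label{cert}
A monodic sentence is weakly satisfiable iff it has a certificate. It is strongly satisfiable iff it has a certificate with $G=\emptyset$.
\end{theorem}

\begin{proof}[Proof from left to right]
Let $\phi$ hold at $w_0$ in a weakly convergent model generated by $w_0$. Put
\[\ell_w(a)=\big(\{\psi\in\Sigma\mid\psi\text{ holds of }a\text{ at }w\},\ \{\K\psi\in\Sigma_K\mid\K\psi\text{ holds of }a\text{ somewhere}\}\big).\]
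The census $\mu_w$ of $\ell_w$ is realizable, and $wRv$ implies $\ell_w\preceq\ell_v$.

The sets $\{u\mid wRu\}$ have the finite intersection property. Take an ultrafilter on $W$ that contains them all. The words ``almost all'' and the limits below refer to it. Since $\Sigma_K$ is finite,
\begin{equation}\label{settle}
\text{for each }a,\text{ the type }\ell_u(a)\text{ is settled for almost all }u.
\end{equation}

Let $h=\lim_u\mu_u$, and let $s$ be an unsettled type occurring in $h$. For almost all $u$ we can choose $a_u$ with $\ell_u(a_u)=s$. For each world $w$, define
\[\gamma_w(s)=\lim_u\ell_w(a_u).\]
Almost all $u$ are successors of $w$, so $\gamma_w(s)\preceq s$. Also, $wRv$ implies $\gamma_w(s)\preceq\gamma_v(s)$. Moreover, $\mu_w(\gamma_w(s))=\infty$. Otherwise almost all $a_u$ would lie in one finite set, so almost all of them would be the same individual, contrary to (\ref{settle}). It follows that $\gamma^*(s)=\lim_w\gamma_w(s)$ satisfies
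\begin{equation}\label{star}
\gamma^*(s)\preceq s\qquad\text{and}\qquad h(\gamma^*(s))=\infty.
\end{equation}

Let $G$ consist of the unsettled types $g$ with $h(g)=\infty$ that are minimal among the types occurring in $h$. Minimality means that $t\preceq g$ implies $g\preceq t$ for all such $t$.

For (H1), let $t$ be unsettled and occur in $h$. Take a minimal $s\preceq t$ occurring in $h$. Then $s$ is unsettled, and by (\ref{star}) the type $\gamma^*(s)$ is a member of $G$ below $t$.

For (H2), let $g\in G$. Since $\mu_{w_0}(\gamma_{w_0}(g))=\infty$, infinitely many individuals have second component $E(g)$. By (\ref{settle}), any finitely many of them are simultaneously settled at almost all worlds. So the sum of $h$ over the settled types above $g$ is $\infty$, and one of its finitely many terms is $\infty$. Thus $Q_\infty=(h,\mathrm{id}_G)$ is a horizon.

Put $Q_w=(\mu_w,\gamma_w|_G)$. These are $G$-states, and $wRv$ implies $Q_w\preceq Q_v$. They form a saturated set: if $\K\psi$ fails of $a$ at $w$, then a successor where $\psi$ fails of $a$ supplies the answer. By Lemma \ref{compact}, the closure of this set is saturated. It contains $Q^*=\lim_wQ_w=(h,\gamma^*|_G)$, and $Q_{w_0}\preceq Q^*$.

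By (\ref{star}) and minimality, $\gamma^*(g)\preceq g\preceq\gamma^*(g)$ for all $g\in G$. So $Q_\infty$ has the same demands, answers and predecessors as $Q^*$. Adding $Q_\infty$ to the closure therefore gives a certificate, with $Q_0=Q_{w_0}$.

If the model is strongly convergent, use the principal ultrafilter at a successor of all worlds. All labels at that world are settled, so $G=\emptyset$.
\end{proof}

For the converse, fix a certificate. Fix also a countable set $D$ with a labelling whose census is that of $Q_0$.

\begin{definition}
A \emph{network} is a finite partial order with a least element, in which each world $w$ carries a state $(\mu_w,\gamma_w)\in\St$ and a labelling $\ell_w$ of $D$ with census $\mu_w$. The least element carries $Q_0$, and we require:
\begin{itemize}
\item[(N1)] $w\le v$ implies $\ell_w\preceq\ell_v$;
\item[(N2)] for every $g\in G$, the \emph{reserve} $\mathrm{Res}(g)=\{a\mid\ell_w(a)=\gamma_w(g)\text{ for all }w\}$ is infinite.
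\end{itemize}
\end{definition}

A single world carrying $Q_0$ is a network. Below we use the fact that any finite list of infinite sets has pairwise disjoint infinite subsets.

\begin{lemma}[Repair lemma]\label{repair}
Every network can be extended by one world in each of the following ways.
\begin{itemize}
\item[(a)] Given $\K\psi\in\Sigma_K$ with $\K\psi\notin\ell_w(a)$, we can add $v\ge w$ with $\psi\notin\ell_v(a)$.
\item[(b)] We can add a world that carries $Q_\infty$ and lies above all the old worlds.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $t=\ell_w(a)$. Choose an answer $(\mu',\gamma')\in\St$ to the demand $(t,\K\psi)$, with a plan $f$ and a type $t'$ such that $f(t,t')>0$ and $\psi\notin t'$. For each $g\in G$, reset $f(\gamma_w(g),\gamma'(g))$ to $\infty$. The result is still a plan, because $\gamma_w(g)\preceq\gamma'(g)$ and the corresponding row and column already have sum $\infty$.

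Place $v$ above exactly the old worlds $\le w$, and give it the state $(\mu',\gamma')$. Define $\ell_v$ in three stages.
\begin{enumerate}
\item Label $a$ with $t'$. For each finite entry $f(s,s')$, label exactly that many members of $\ell_w^{-1}(s)$ with $s'$, counting $a$ towards $f(t,t')$.
\item Only finitely many individuals have been used. Among the others choose pairwise disjoint infinite sets: one inside $\ell_w^{-1}(s)$ for each infinite entry $f(s,s')$, and one inside $\mathrm{Res}(g)$ for each $g\in G$. Label them with $s'$ and $\gamma'(g)$ respectively.
\item If $b$ is still unlabelled, then the row of $s=\ell_w(b)$ has an infinite entry $f(s,s')$. Label $b$ with $s'$.
\end{enumerate}
The pair $\ell_w,\ell_v$ gives the plan $f$. Hence $\ell_v$ has census $\mu'$, and (N1) holds. The second stage preserves (N2).

(b) Let $Q_\infty=(h,\mathrm{id}_G)$, and call the new world $u$. By (N1), each individual has the same second component $E$ at all old worlds. Since $Q_0\preceq Q_\infty$, the number of individuals with component $E$ is the sum of $h$ over the types with component $E$. We define $\ell_u$ separately for each $E$.

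Suppose that no member of $G$ has component $E$. By (H1), all types with component $E$ that occur in $h$ are settled. Distribute the individuals among them in any way that agrees with $h$.

Otherwise, every type $t$ with component $E$ that occurs in $h$ lies above some $g_t\in G$. Choose $g_t=t$ when $t\in G$. Take pairwise disjoint sets $A_t\subseteq\mathrm{Res}(g_t)$ of size $h(t)$, and label $A_t$ with $t$. Give all remaining individuals with component $E$ a settled type supplied by (H2). That type already has infinitely many instances, so the census agrees with $h$.

For $a\in A_t$ and any old world $w$, we have $\ell_w(a)=\gamma_w(g_t)\preceq g_t\preceq t$. All other individuals receive settled labels. This proves (N1). The new reserve of $g$ includes $A_g$, which is infinite because $h(g)=\infty$. This proves (N2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{cert} from right to left]
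Start from the one-world network and apply Lemma \ref{repair} repeatedly. Only countably many triples $(w,a,\K\psi)$ arise. We can therefore treat each of them by (a) at some stage, while using (b) infinitely often. The union is a partial order in which any two worlds have an upper bound. Realize each $\ell_w$ by a structure on $D$. By Lemma \ref{truth}, $\phi$ holds at the least world.

If $G=\emptyset$, let $u$ be a world added by (b). All labels at $u$ are settled, and hence so are all labels at worlds $v\ge u$. Thus $\ell_w\preceq\ell_v$ for every $w$ and every $v\ge u$. Define $wRv$ iff $w\le v$ or $u\le v$. This is a preorder in which $u$ is a successor of every world, and Lemma \ref{truth} still applies.
\end{proof}

\subsection{Finite certificates}

There are infinitely many censuses, so Theorem \ref{cert} is not yet a decision procedure. Let $N$ be the number of types, and put $L=N|\Sigma|$. Then $2\le N\le4^{|\Sigma|}$, and there are at most $L$ possible demands.

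\begin{lemma}[Exchange lemma]\label{exchange}
Let $Q\preceq Q_1$, and let $d$ be a demand of both states. If $Q'$ answers $d$ for $Q_1$, then it answers $d$ for $Q$.
\end{lemma}

\begin{proof}
Let $d=(t,\K\psi)$. Choose labellings $\ell\preceq\ell_1\preceq\ell'$ of one countable set, with the censuses of $Q,Q_1,Q'$, such that some $b$ has $\ell_1(b)=t$ and $\psi\notin\ell'(b)$. Choose $a$ with $\ell(a)=t$. Then
\[\ell(a)=\ell_1(b)\preceq\ell'(b)\qquad\text{and}\qquad\ell(b)\preceq\ell_1(b)=\ell(a)\preceq\ell'(a).\]
So exchanging the values of $\ell'$ at $a$ and $b$ gives another labelling above $\ell$ with the same census. It yields the required plan. The condition on the maps $\gamma$ holds by transitivity.
\end{proof}

\begin{definition}
A \emph{tree certificate} consists of a set $G$ and a tree of height at most $L+1$. Each node has at most $L+1$ children and carries a nonempty set of at most $L+1$ $G$-states, called a \emph{block}. We require:
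\begin{itemize}
\item[(T1)] $Q\preceq Q'$ whenever $Q$ is in a block and $Q'$ is in the same block or in a child block;
\item[(T2)] every demand of a state in a block is answered in that block or in a child block;
\item[(T3)] $\phi$ belongs to a type occurring in a state of the root block, and some block contains a horizon.
\end{itemize}
\end{definition}

\begin{lemma}\label{tree}
For each $G$, there is a certificate iff there is a tree certificate.
\end{lemma}

\begin{proof}
The union of the blocks of a tree certificate is a certificate.

Conversely, take a certificate. By Lemma \ref{compact} we may assume that $\St$ is closed. Let $Q\in\St$, and let $d$ be a demand of some $P\in\St$ with $P\sim Q$. By Lemma \ref{exchange}, the set of answers in $\St$ to $d$ for $P$ does not depend on the choice of $P$. This set is nonempty and compact. Since $\preceq$ is closed, every chain in the set has an upper bound in the set. By Zorn's lemma we can choose a maximal answer $A(Q,d)$.

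Define a tree $T(Q)$ as follows. Its root block consists of $Q$ and all $A(Q,d)$ with $A(Q,d)\sim Q$. Its immediate subtrees are the trees $T(A(Q,d))$ for which $A(Q,d)$ is strictly above $Q$. Conditions (T1) and (T2) hold. Each block has at most $L+1$ states and at most $L$ children.

A branch corresponds to a strictly increasing sequence $P_0,P_1,\dots$ with $P_{i+1}=A(P_i,d_i)$. Suppose that $d_i=d_j$ with $i<j$. By Lemma \ref{exchange}, $P_{j+1}$ belongs to the set of answers in which $P_{i+1}$ was chosen maximal. But $P_{j+1}$ is strictly above $P_{i+1}$, a contradiction. So the demands along a branch are distinct, and $T(Q)$ has height at most $L$.

Finally, attach $T(Q_\infty)$ as one more immediate subtree of the root of $T(Q_0)$. Since $Q_0\preceq Q_\infty$, the result is a tree certificate.
\end{proof}

For sets of types, write $I\sqsubseteq I'$ if every member of $I$ lies below a member of $I'$ and every member of $I'$ lies above a member of $I$. To \emph{inflate} a census on $I$ is to replace its values on $I$ by $\infty$. Occurrences of a state in different blocks are treated separately.

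\begin{lemma}\label{inflate}
For each state $Q$ of a tree certificate, let $I_Q$ be a set of types occurring in $Q$. Suppose that $I_Q\sqsubseteq I_{Q'}$ for all $Q,Q'$ as in (T1), and that each census remains realizable when inflated on $I_Q$. Then the inflated states form a tree certificate.
\end{lemma}

\begin{proof}
In a plan from $Q$ to $Q'$, reset $f(s,t)$ to $\infty$ whenever $s\in I_Q$, $t\in I_{Q'}$ and $s\preceq t$. The rows in $I_Q$ and the columns in $I_{Q'}$ now have sum $\infty$, and the other rows and columns are unchanged. Positive entries stay positive. The occurring types are unchanged, and hence so are the demands. The conditions on $\gamma$, and conditions (H1) and (H2), are preserved.
\end{proof}

\subsection{The upper bounds}

By Theorem \ref{cert} and Lemma \ref{tree}, we need only decide whether there is a tree certificate. For strong satisfiability we require $G=\emptyset$, and otherwise we try every $G$.

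\begin{proof}[Proof of Theorem \ref{main}(i)]
Enumerate all choices of the finite data in a tree certificate. These are the shape of the tree, the number of states in each block, the occurring types and the map $\gamma$ of each state, the state that answers each demand, and the horizon with its witnesses for (H2). There are finitely many choices. Check all conditions that involve only these data. We express the remaining conditions by a classical two-variable sentence with counting.

For each state $i$, take a separate copy of the signature of the surrogates, together with unary predicates $T^i_t$ for the types. Say that the $T^i_t$ partition the universe and that exactly the chosen ones are nonempty. Say also that the $i$th copy of the signature realizes this labelling, interchanging $x$ and $y$ in surrogates whose free variable is $y$.

For each plan from $i$ to $j$ required by (T1) or (T2), take a fresh binary predicate $S$. Say that $S$ is a bijection of the universe, and that $Sxy\wedge T^i_sx\wedge T^j_ty$ never holds unless $s\preceq t$. If the plan is to answer $(t,\K\psi)$, add
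\[\exists x\exists y\Big(Sxy\wedge T^i_tx\wedge\bigvee_{t':\,\psi\notin t'}T^j_{t'}y\Big).\]
For each set $T^i_t$ that must be infinite, say that a fresh binary predicate is an injective, non-surjective map from this set to itself.

A model of the sentence gives a tree certificate. Conversely, all censuses in a tree certificate have the same sum, so they can be realized on one countable set. Each plan is then given by a bijection of that set, and we obtain a model of the sentence.

Constants can be replaced by singleton predicates without using more variables, because all arities are at most two. Satisfiability for classical two-variable logic with counting and identity is decidable \cite{GOR,PST}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Replacing each element of a structure by infinitely many copies preserves all plain classical formulas. So Lemma \ref{inflate} applies with $I_Q$ the set of all types occurring in $Q$, and we need only consider censuses with values in $\{0,\infty\}$. There are finitely many of these. By the same copying argument, the realizability of such a census depends only on the first components of its occurring types. Local decidability therefore lets us test it. Plans may also be taken to have entries in $\{0,\infty\}$, so a finite search suffices.
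\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}(ii)]
Since $\Sigma$ contains the atoms $Px$ and $x\approx c$, a census determines, up to isomorphism, the only countable structure that could realize it. We can test whether this structure is well defined, and evaluate $\Sigma$ in it, by adding counts. So realizability can be tested in time polynomial in $|\Sigma|$ and the binary lengths of the census and of the counting thresholds.

Let $k$ be the maximum of $2$ and the counting thresholds in $\phi$. In a realizable census, a type with at least $k$ instances contains no atom $x\approx c$. Adding further instances of it changes no truth value of a member of $\Sigma$, by induction on formulas: any set being counted either keeps its size or already has at least $k$ elements. Hence inflating counts of at least $k$ preserves realizability.

We use this to bound the finite counts in a tree certificate. Put
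\[J=N(L+1)+1,\qquad\Theta=kN^{J(L+2)}.\]
Working from the root, we assign to each block $B$ a threshold $\theta_B$ and an upward closed set of types $U_B$. Let $\theta$ be the threshold of the parent of $B$, or $\Theta$ if $B$ is the root. The states of $B$ contain fewer than $J$ counts in all. So we can choose $\theta_B$ among $\theta/N,\dots,\theta/N^J$ such that none of these counts lies in the interval $[\theta_B,N\theta_B)$. A branch has at most $L+2$ blocks, so $\theta_B\ge k$. For $Q=(\mu,\gamma)$ in $B$, put
\[I_Q=\{t\in U_B\mid\mu(t)\ge\theta_B\}.\]
At the root, $U_B$ is the set of all types. Otherwise, $U_B$ is the upward closure of $I_P$, for a state $P$ in the parent block.

We check, by induction from the root, that $I_Q$ contains all types of infinite count and that the relations $\sqsubseteq$ required by Lemma \ref{inflate} hold. For the parent block, these relations imply that $U_B$ does not depend on the choice of $P$.

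The complement of $U_B$ is downward closed, so its total count cannot increase along $\preceq$. This total is zero at the root. Elsewhere it is finite in $P$, because the complement is disjoint from $I_P$. It is therefore finite in every $Q\in B$, and so $I_Q$ contains all types of infinite count. By (T1), the total is the same in all states of $B$. Consequently, a plan between two states of $B$ has no positive entry leading from outside $U_B$ into $U_B$.

Let $f$ be a plan from $Q$ to $Q'$, both in $B$. A type $t\in I_Q$ has count at least $N\theta_B$. So $f(t,t')\ge\theta_B$ for some $t'$, and this $t'$ belongs to $I_{Q'}$. Likewise, each $t'\in I_{Q'}$ has $f(t,t')\ge\theta_B$ for some $t$. By the previous paragraph $t\in U_B$, and hence $t\in I_Q$. Thus $I_Q\sqsubseteq I_{Q'}$.

Now let $P$ be in the parent block and $Q\in B$. A type in $I_P$ has count at least $\theta\ge N\theta_B$, so the same argument gives a member of $I_Q$ above it. Every member of $I_Q$ lies above a member of $I_P$, by the definition of $U_B$. Thus $I_P\sqsubseteq I_Q$, and the induction is complete.

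Apply Lemma \ref{inflate}. In a state $Q\in B$, the remaining finite counts inside $U_B$ add up to at most $N\Theta$. Those outside $U_B$ add up to at most the sum of the remaining finite counts of a parent state. So every finite count is now at most $(L+2)N\Theta$. This number has exponentially many bits in the size of $\phi$. The same bound serves for the finite entries of plans: if both the row and the column of a positive entry have sum $\infty$, that entry can be set to $\infty$.

We can therefore guess a tree certificate and check it depth first. We store only the current branch, the child blocks of its nodes, and one bit recording whether a horizon has been found. This uses nondeterministic exponential space. Savitch's theorem gives membership in \ES.
\end{proof}

\subsection{The two notions of convergence}

\begin{proof}[Proof of Proposition \ref{diff}]
Take a generated strongly convergent model of $\phi$, and let $u$ be a successor of all worlds. If $\B\psi$ holds of $a$, then $\K\psi$ holds of $a$ somewhere, so $\psi$ holds of $a$ at every successor of $u$. Thus $\K\forall x_\psi(\B\psi\to\psi)$ holds at $u$, and the added conjuncts are true.

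Conversely, take a generated weakly convergent model of the conjunction. At some world $u$, all the formulas $\K\forall x_\psi(\B\psi\to\psi)$ hold. If $\K\psi\in\Sigma$ holds of $a$ somewhere, then $\B\psi$ holds of $a$ everywhere, and so $\K\psi$ holds of $a$ at $u$. Hence all labels at successors of $u$ are settled. The construction in Theorem \ref{cert}, applied to $\phi$, then gives a certificate with $G=\emptyset$.
\end{proof}

\subsection{The lower bound}

It remains to prove hardness in Theorem \ref{four}, which also gives hardness in Theorem \ref{main}(ii). As in \cite{HKr}, we use the fact that \ES{} equals alternating exponential time \cite{CKS}. The additional difficulty is that $\LL^1(\KM)$ has no construct $\forall x\K$. We therefore impose our constraints on one individual after another.

\emph{The game.} Fix a one-tape alternating machine that runs in exponential time, has two possibly equal transitions at each step, and starts with a deterministic step. Given an input, choose $m=2^n\ge4$, with $n$ polynomial in the input length, such that each computation halts in fewer than $m$ steps. We may assume that the head starts in the second of $m$ cells and never visits the first or the last.

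Write a computation as a word of $m$ configurations of length $m$, repeating the halting one. The letter under the head also records the state and the transition about to be used. Acceptance then becomes a game in which letters $s_0,\dots,s_{m^2-1}$ are written in order. The input fixes $s_0,\dots,s_m$. For $k>m$, the triple $(s_{k-m-1},s_{k-m},s_{k-m+1})$ determines a set of permitted letters, and whether the existential or the universal player chooses $s_k$ from it. Letters that record the rejecting state are never permitted, and an empty set is assigned to the existential player. The input is accepted iff she can ensure that the word is completed.

\emph{The formula.} We use $2n$ nullary atoms to code a number $c<m^2$. We use unary predicates $A_i$, for $i<2n$, and let $\hat x$ be the number whose bits are the truth values of the formulas $\B A_ix$. Further nullary atoms are $e$, $f$, $g$, the letters $s$, and $r_{j,s}$ for $j\in\{-1,0,1\}$. The arithmetical conditions below have Boolean formulas of polynomial size. So does the condition $\mathrm{In}_s(\hat x)$, which says that $\hat x\le m$ and that the input fixes the letter $s$ at position $\hat x$.

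Put $\mathrm{Next}_s=\DK(e\wedge c=\hat x\wedge s)$. Let $\beta_{s,s',s''}$ combine the formulas $\mathrm{Next}_t$ for the letters $t$ permitted by $(s,s',s'')$. It is their disjunction for an existential choice, and their conjunction for a universal one. Let $\chi(x)$ be the conjunction, over all letters and all $j$, of
\begin{gather}
e\wedge c=\hat x\wedge s\ \to\ \K(e\wedge\hat x=c+1-m+j\to r_{j,s}),\label{c1}\\
e\wedge\hat x=c+1\wedge\mathrm{In}_s(\hat x)\ \to\ \mathrm{Next}_s,\label{c2}\\
e\wedge\hat x=c+1\wedge\hat x>m\wedge r_{-1,s}\wedge r_{0,s'}\wedge r_{1,s''}\ \to\ \beta_{s,s',s''}.\label{c3}
\end{gather}
Let $\alpha$ be the conjunction of
\begin{gather}
\exists x\K(\hat x=0)\ \wedge\ \forall x\DK\big(f\wedge c=(\hat x+1\bmod m^2)\wedge\exists x\K(f\to c=\hat x)\big),\label{a1}\\
g\ \wedge\ \K\big(g\to e\wedge c=0\wedge s_0\wedge\forall x\DK(g\wedge\K\chi)\big).\label{a2}
\end{gather}
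Since $\forall x\DK\psi$ is equivalent to $\neg\KM^x\neg\psi$, we may regard $\alpha$ as a sentence of $\LL^1(\KM)$.

\begin{lemma}\label{hard}
If $\alpha$ is weakly satisfiable, then the input is accepted. If the input is accepted, then $\alpha$ is strongly satisfiable.
\end{lemma}

\begin{proof}
In a generated weakly convergent model of $\alpha$, the number $\hat a$ of an individual $a$ does not depend on the world. By (\ref{a1}) and induction, for each $k<m^2$ there is $a_k$ with $\hat a_k=k$. Applying (\ref{a2}) successively to these finitely many individuals, we reach a $g$-world $w_0$ at which $\K\chi$ holds of all of them. At $w_0$ we have $e\wedge c=0\wedge s_0$.

During a play $s_0,\dots,s_k$, the existential player maintains worlds $w_0R\cdots Rw_k$ such that $e\wedge c=i\wedge s_i$ holds at $w_i$. If $k+1\le m$, then (\ref{c2}) for $a_{k+1}$ supplies the next world. Suppose that $m<k+1<m^2$. For each $j$, put $i=k+1-m+j$. Then (\ref{c1}) for $a_i$ at $w_i$ makes $r_{j,s_i}$ true at $w_k$. So (\ref{c3}) for $a_{k+1}$ supplies a next world for some permitted letter if the choice is hers, and for every permitted letter otherwise. Hence she can complete the word.

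Conversely, take the tree of nonempty partial plays of a winning strategy, ordered by extension. Add $m^2$ further children of the root, and then one top world above everything. Let $e$ hold exactly at the plays, $f$ exactly at the added children, and $g$ exactly at the root. At the play $s_0,\dots,s_k$, let $c=k$, let $s_k$ be the only true letter, and let $r_{j,s}$ hold iff position $k+1-m+j$ exists and carries $s$. Let $c$ take each of its values at one of the added children.

The domain is $\{0,\dots,m^2-1\}$, and at every world $A_i$ holds of the numbers whose $i$th bit is $1$. Then $\hat a=a$, and $\chi$ holds of all individuals at all worlds. The added children witness the diamond in (\ref{a1}), and the root witnesses the diamond in (\ref{a2}). So $\alpha$ holds at the root.
\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
The upper bound follows from that for $\mathcal{C}^1$. Lemma \ref{hard} gives the lower bound for $\KM$.

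For the other operators, take a fresh nullary atom $p$ and a fresh unary predicate $Z$. Let $\delta$ be $p\wedge\B\neg p$. In the case of $\KMF$, add to $\delta$ the conjuncts $\KMF^xZx$ and $\KMF^x\neg Zx$. At a world satisfying $\delta$, every formula $\B(p\to\psi)$ is true, and $p\to\psi$ has the same value as $\psi$. So at such a world, for any $\psi$, the formula $\forall x\psi$ is equivalent in the three cases to
\begin{gather*}
\neg\TBM^x(p\to\neg\psi),\qquad\TBMF^x(p\to\psi),\\
\KMF^x(p\to Zx\vee\psi)\wedge\KMF^x(p\to\neg Zx\vee\psi).
\end{gather*}
In the last case, the additional conjuncts of $\delta$ supply the two existential witnesses. What remains is $\forall x(Zx\vee\psi)\wedge\forall x(\neg Zx\vee\psi)$. The quantifier $\exists x$ is expressed by duality.

Conjoin $\delta$ to each of the four quantified subformulas displayed in (\ref{a1}) and (\ref{a2}). They all occur positively, so the new sentence implies $\alpha$. It is true in the model constructed in Lemma \ref{hard}, if $p$ holds exactly below the top and $Z$ holds exactly of $0$ at every world. Indeed, $\delta$ then holds at every world except the top, and the quantified subformulas were needed only at the root and at the added children.

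Finally, replace the quantifiers by the equivalent bundled formulas. They are nested to depth two, so the size grows only linearly. This gives a polynomial-time reduction to both weak and strong satisfiability for each of the three remaining languages.
\end{proof}

\end{document}
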